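# Redundancy in One-Shot Model Averaging: The $n^{-3/2}$ Rate for Non-degenerate Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging locally computed models once, at the end of training, needs very little communication. It can fail on non-convex losses, and experiments suggest that replicating data across workers helps. We determine how much it can help.

We consider $p$ workers and $p$ chunks of $n\ge p$ i.i.d. samples. The loss is smooth, with bounded gradient noise and non-degenerate critical points, in a fixed dimension of at least three. Local computation is unrestricted and workers share randomness, but the server may only average. If each worker stores at most $q\ge2$ chunks, with $q$ fixed, and each chunk has at most $r\ge3$ copies, the minimax expected squared gradient norm is
$$\Theta\Big(\frac1{pn}+\frac1{r\,n^{3/2}}\Big).$$
Without replication it is $\Omega(1/n)$. For the cyclic placement with any $q\ge2$, we determine the rate up to a logarithmic factor. There, matching centralized training on $N=pn$ samples takes about $N^{2/3}$ samples per worker.

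## 1. Introduction

Communication is often the main cost of distributed training, and a common remedy is to average the workers' models only occasionally. Haddadpour et al. (2019) combined this remedy with data redundancy. In their algorithm, RI-SGD, each of $p$ workers stores $q$ of the $p$ data chunks.

Their Appendix A isolates the effect of redundancy by averaging only once, at the end of training. A small overlap between the workers then closes much of the gap to synchronous SGD. Their linear speedup guarantee requires many averaging rounds, so it does not cover this experiment. We ask for the best guarantee that any such one-round scheme can have.

For sufficiently smooth strongly convex problems, redundancy is not needed. With $n\ge p$ samples per worker, averaging local minimizers already attains the centralized rate $1/N$, where $N=pn$ (Zhang et al., 2013). We keep this local regularity but allow several minima. The workers must now agree on a minimum without communicating.

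**Contributions.** The following results concern i.i.d. data, $p\le n$, a server that only averages, and the losses of Section 4.1.

- We prove a lower bound of order $1/N+1/(rn^{3/2})$ for every placement with a bounded number of chunks per worker and at most $r$ copies per chunk. It holds for all randomized local procedures.
- We match this bound for every $r\ge3$, using two chunks per worker. The optimal speedup over a single chunk is therefore of order $\min\{p,r\sqrt n\}$. With $r=1$ it is constant.
- For the cyclic placement with $m=qn$ samples per worker and any $q\ge2$, we show that the rate is $1/N+m^{-3/2}$, up to a factor $\log m$.
- We show that the local models and their average cannot both have error below order $m^{-1/2}$, unless some chunk is stored by almost all workers.

## 2. Related Work

**Redundancy.** Gradient coding replicates data to tolerate stragglers (Tandon et al., 2017). RI-SGD uses replication to bring local objectives closer to the global one. Our results identify a further role: shared samples coordinate the choice of a minimum.

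**One-shot averaging.** Zhang et al. (2013) prove the rate $O(1/N+n^{-2})$ in the convex case. Shamir et al. (2014) give a lower bound caused by the bias of local minimizers. Zhang et al. (2016) give a non-convex example on which averaging fails.

The closest work is by Garber et al. (2017). For PCA, they prove an $\Omega(1/n)$ bound for averaging randomly signed local eigenvectors, and they repair the method by aligning signs at the server. Our lower bounds allow arbitrary local procedures and overlapping data, and our algorithm needs no alignment at the server. Sharifnassab et al. (2021) study a different one-shot problem, namely global optimization of Lipschitz losses with short messages and an arbitrary server.

**Techniques.** Our landscape assumption is the strongly Morse condition of Mei et al. (2018), and Lemma E.1 is a simple version of their result. Rounding with shared randomness is standard in replicable learning (Impagliazzo et al., 2022). Topological obstructions to selecting roots and to averaging on a circle go back to Smale (1987) and Chichilnisky (1980). We use the Kindler–Safra theorem, and we borrow from Dinur et al. (2017) the idea of applying it on random subcubes.

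## 3. One-Shot Averaging with Redundant Data

The objective is $F(\mathbf x)=\mathbb E_{z\sim P}f(\mathbf x,z)$ on $\mathbb R^d$, where $f$ is known and $P$ is not. The data consist of $p$ independent chunks $\mathcal D_1,\dots,\mathcal D_p$, each with $n$ i.i.d. samples from $P$. For a set of samples $B$, we write $F_B$ for the empirical loss.

**Definition 1 (Placement).** A $(q,r)$-placement gives worker $j$ the chunks indexed by a set $S_j\subseteq[p]$. Each $S_j$ has at most $q$ elements, and each index lies in at most $r$ of these sets. The *cyclic* placement is $S_j=\{j,\dots,j+q-1\}\bmod p$.

**Definition 2 (Scheme).** In a one-shot averaging scheme, worker $j$ outputs $\mathbf x_j=T_j((\mathcal D_i)_{i\in S_j},U)\in\mathbb R^d$. The maps $T_j$ are arbitrary measurable maps, and the shared randomness $U$ is independent of the data. The final model is $\bar{\mathbf x}=\frac1p\sum_j\mathbf x_j$, and its error is $\mathbb E\|\nabla F(\bar{\mathbf x})\|^2$.

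This definition includes one-round RI-SGD with any initialization, step sizes and number of local steps.

Our scheme places blocks of data on the vertices of a tree and workers on its edges. The root block selects a minimum. Each worker cancels any disagreement between its two blocks, on behalf of all workers below it.

**Algorithm 1 (Averaging with corrections along a tree).**

*Input:* a rooted tree on $k\ge2$ disjoint blocks of $n_0\ge k$ samples each. For each non-root block $i$, a distinct worker stores block $i$ and its parent $\mathrm{pa}(i)$.

*Setup:* let $\ell=\lfloor n_0/2\rfloor$, and fix disjoint parts $A_i,B_i$ of block $i$, each of size $\ell$. Let $h_i$ be the depth of $i$ and $\lambda_i=\min\{1,h_i/\sqrt\ell\}$. Let $\phi_i$ be the number of proper descendants of $i$, divided by $k-1$. Draw $U$ uniformly from the unit ball. The constants $R$ and $\rho$ are defined in Section 4.1.

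1. Every holder of block $i$ lists the local minimizers $\mathbf v$ of $F_{A_i}$ with $\|\mathbf v\|\le R+4$. It gives each the score $s_{\mathbf v}=\|\mathbf v-U\|^2$.
2. It forms probability weights $w_i(\mathbf v)\propto(1-(s_{\mathbf v}-s_{\min})/\lambda_i)_+$. At the root, where $\lambda_i=0$, all weight goes to the smallest score.
3. The worker for block $i$ finds, for each $\mathbf v$ on its two lists, the local minimizer $M_i(\mathbf v)$ of $F_{B_i}$ within distance $\rho$ of $\mathbf v$. It sets
$$\mathbf u_i=\sum_{\mathbf v}w_{\mathrm{pa}(i)}(\mathbf v)M_i(\mathbf v),\qquad \mathbf u_i'=\sum_{\mathbf v}w_i(\mathbf v)M_i(\mathbf v).$$
4. It outputs $p\big[\mathbf u_i/(k-1)+\phi_i(\mathbf u_i-\mathbf u_i')\big]$.

A worker outputs $0$ if it is unused, if one of its lists is empty or infinite, or if some $M_i(\mathbf v)$ is not uniquely defined.

## 4. Error Analysis

### 4.1. Assumptions

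**Assumption 1 (Smoothness and noise).** Each $f(\cdot,z)$ is $C^3$. For all $\mathbf x$ and $z$, we have $\|\nabla^2f\|\le L$, $\|\nabla^3f\|\le L$ and $\|\nabla f-\nabla F\|\le\sigma$.

**Assumption 2 (Non-degeneracy).** If $\|\nabla F(\mathbf x)\|\le\alpha$, then all eigenvalues of $\nabla^2F(\mathbf x)$ have absolute value at least $\alpha$. Moreover, $F$ has a local minimizer of norm at most $R$.

We put $\rho=\min\{1/3,\alpha/(12L)\}$. In upper bounds, constants depend only on $d,L,\sigma,\alpha,R$. In lower bounds, constants are absolute unless they carry the subscript $q$.

All lower bounds use one loss on $\mathbb R^3$ and one family of distributions $P_\theta$, defined in Appendix A. The resulting objectives $F_\theta$ satisfy both assumptions with absolute constants, and all their local minima are global.

### 4.2. Main Results

**Theorem 4.1.** *Let $2\le p\le n$. Every scheme on every $(q,r)$-placement satisfies*
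$$\sup_\theta\mathbb E\|\nabla F_\theta(\bar{\mathbf x})\|^2\ge c_q\Big(\frac1N+\frac1{r\,n^{3/2}}\Big).$$

**Theorem 4.2.** *Let $2\le p\le n$ and $r\ge3$. There is a $(2,r)$-placement on which, under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\bar{\mathbf x})\|^2\le C\Big(\frac1N+\frac1{r\,n^{3/2}}\Big).$$

**Remark 1.** The exponent $3/2$ arises as follows. As $\theta$ goes around a circle, the minima of $F_\theta$ are permuted, so the selected minimum must switch somewhere. An accurate scheme cannot switch within a window much shorter than $n^{-1/2}$. Inside this window, only $r$ workers can react to a chunk that affects the selection, which limits the accuracy to $1/(rn)$. The rate is the product of these two quantities.

For the cyclic placement, the constants do not depend on $q$.

**Corollary 4.3.** *Let $2\le q\le p\le n$ and $m=qn$. On the cyclic placement, every scheme has worst-case error at least $c(1/N+m^{-3/2})$. Under Assumptions 1 and 2, Algorithm 1 attains $C(1/N+m^{-3/2}\log m)$ on this placement.*

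**Remark 2.** In this regime the cyclic placement needs $m=\Omega(N^{2/3})$ to attain the centralized rate, and $m=\Omega((N\log N)^{2/3})$ suffices. The critical storage fraction $q/p$ is thus $N^{-1/3}$, up to a logarithmic factor.

The last two results show that both the overlap and the corrections are needed.

**Theorem 4.4.** *Let $2\le p\le n$. Every scheme on a $(q,1)$-placement satisfies $\sup_\theta\mathbb E\|\nabla F_\theta(\bar{\mathbf x})\|^2\ge c/(qn)$.*

**Remark 3.** Duplicated samples can therefore be worth more than fresh ones. Workers holding $2n$ private samples each have worst-case error $\Omega(1/n)$. Theorem 4.2 gains a factor of order $\min\{p,r\sqrt n\}$ with the same storage and half as many distinct samples.

**Theorem 4.5.** *Let $r\le\gamma p$ with $\gamma<1$, and let $m=qn$. Every scheme on a $(q,r)$-placement satisfies*
$$\sup_\theta\mathbb E\Big[\|\nabla F_\theta(\bar{\mathbf x})\|^2+\frac1p\sum_{j=1}^p\|\nabla F_\theta(\mathbf x_j)\|^2\Big]\ge\frac{c(1-\gamma)^2}{\sqrt m}.$$

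**Remark 4.** Consider one-round RI-SGD with $r=q=\gamma p$ and a fixed $\gamma<1$. If its local models have error $o(m^{-1/2})$ uniformly in $\theta$, then their average has worst-case error $\Omega(m^{-1/2})$.

**Remark 5.** The lower bounds also hold for the training loss $F_{\mathcal D}$ once they exceed a large enough multiple of $1/N$. On the hard family, $\nabla f$ is affine in $(\cos z,\sin z)$ with a uniformly bounded linear part. Hence $\mathbb E\sup_{\mathbf x}\|\nabla F_{\mathcal D}-\nabla F_\theta\|^2=O(1/N)$.

## 5. Conclusion

For non-degenerate losses, $p\le n$ and a fixed $q\ge2$, storing $r\ge3$ copies of each chunk gives one-shot averaging an optimal speedup of order $\min\{p,r\sqrt n\}$. The logarithmic gap for the cyclic placement remains open, as does the dependence on $q$ for general placements. Algorithm 1 enumerates local minima, so an efficient high-dimensional version would also be of interest.

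## A. Notation and the Hard Family

**The family.** Let $P_\theta$ have density proportional to $e^{\cos(z-\theta)}$ on $\mathbb R/2\pi\mathbb Z$, and put $\kappa=\mathbb E_\theta\cos(z-\theta)>0$. Write $\mathbf x=(t,y)\in\mathbb R\times\mathbb C$. Fix a smooth $\beta:[0,\infty)\to[0,1]$ with $\beta=1$ on $[0,8]$, $\beta=0$ on $[16,\infty)$ and $|\beta'|\le1/4$. Define
$$h(t,y;s)=-s+\frac{|y|^2}2-\beta(|y|)\,\mathrm{Re}\Big(\bar y\,e^{\mathrm it/2}\,\frac{1+\mathrm is}{1+\mathrm i}\Big),\qquad f(\mathbf x,z)=h\Big(t,y;\frac{\cos(t-z)}\kappa\Big).$$
Assumption 1 holds because $f-|y|^2/2$ has bounded derivatives of every order. For $d>3$, add half the squared norm of the remaining coordinates.

Since $h$ is affine in $s$, we have $F_\theta=h(t,y;\cos u)$ with $u=t-\theta$. Put $\tau(t)=e^{\mathrm it/2}(1+\mathrm i\cos u)/(1+\mathrm i)$, so that $|\tau|\le1$ and $|\tau'|\le2$.

For $|y|\ge8$ we have $|\nabla_yF_\theta|\ge|y|-1-|y|/4\ge|y|/2$. For $|y|\le8$,
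$$F_\theta=G(u)+\tfrac12|y-\tau(t)|^2,\qquad G(u)=-\cos u-\tfrac14(1+\cos^2u).$$
Here $G'(u)=\sin u\,(1+\frac12\cos u)$. It follows that $|y-\tau(t)|\le\|\nabla F_\theta\|$ and $|\sin u|\le6\|\nabla F_\theta\|$ in this region.

The critical points are therefore given by $u\in\pi\mathbb Z$ and $y=\tau(t)$. Every $\mathbf x$ lies within $C\|\nabla F_\theta(\mathbf x)\|$ of one of them. At a critical point, the Hessian in the coordinates $(t,y-\tau(t))$ is $\mathrm{diag}(G''(u),1,1)$, where $G''(0)=3/2$ and $G''(\pi)=-1/2$. As the Hessian is Lipschitz, Assumption 2 holds with an absolute $\alpha$ and $R=4$. The local minimizers have $u\in2\pi\mathbb Z$, and all are global.

Substitution shows that $\tau(t)\in\{\pm e^{\mathrm i\theta/2}\}$ at every critical point. Thus, for all $\mathbf x$,
$$\sin^2(t-\theta)+\min_\pm|y\mp e^{\mathrm i\theta/2}|^2\le C\|\nabla F_\theta(\mathbf x)\|^2.\tag{1}$$

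**Notation for the lower bounds.** We bound the integral of the error over $\theta\in[0,2\pi]$. By conditioning on $U$, it suffices to treat deterministic schemes. Write $\bar{\mathbf x}=(\bar t,Y)$ and
$$a+\mathrm ib=e^{-\mathrm i\theta/2}Y,\qquad\varepsilon(\theta)=\mathbb E_\theta\big[(|a|-1)^2+b^2\big],\qquad\mathcal E=\int_0^{2\pi}\varepsilon,\qquad\mu(\theta)=\mathbb E_\theta a.$$
By (1), $\varepsilon(\theta)\le C\,\mathbb E_\theta\|\nabla F_\theta(\bar{\mathbf x})\|^2$. Integrals without limits are over one period in $\theta$.

The densities for different $\theta$ have bounded ratios. We may therefore assume that $Y$ is square integrable for all $\theta$, since otherwise the error is infinite, and we may differentiate under expectations.

The score of chunk $i$ is $\xi_i=\sum_{z\in\mathcal D_i}\sin(z-\theta)$. It has mean zero and variance at most $n$. Differentiating $\mu$, and using $2|x|\le\frac14+4x^2$ with $x=|a|-1$, we get
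$$\mu'=\mathbb E_\theta\Big[a\sum_i\xi_i\Big]+\tfrac12\mathbb E_\theta b,\qquad\mathbb E_\theta a^2\ge\tfrac34-4\varepsilon.\tag{2}$$

Since $\mu(\theta+2\pi)=-\mu(\theta)$, the function $\mu$ has a zero. Move right from this zero until $|\mu|$ reaches $1/2$ or one period has passed. This gives an interval $I$ of length at most $2\pi$ such that
$$|\mu|\le\tfrac12\text{ on }I,\qquad\text{and either }\ |I|=2\pi\ \text{ or }\ \int_I|\mu'|\ge\tfrac12.\tag{3}$$

Finally, $\mathcal D'$ denotes an independent copy of the data $\mathcal D$, and $\mathcal D^{(i)}$ is $\mathcal D$ with chunk $i$ taken from $\mathcal D'$.

## B. Comparison with Related Schemes

Table 1 lists the rates for $p\le n$. The first two rows measure parameter error, and the others measure the squared gradient norm.

*Table 1. Error of one-shot averaging.*

| Setting | Local procedure | Data access | Error |
|---|---|---|---|
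| Convex (Zhang et al., 2013) | Empirical minimizer | Disjoint | $O(1/N)$ |
| PCA (Garber et al., 2017) | Randomly signed eigenvector | Disjoint | $\Omega(1/n)$ |
| Theorem 4.4 | Any | Disjoint, $q=1$ | $\Omega(1/n)$ |
| Corollary 4.3 | Optimal | Cyclic, $q\ge2$ | $\tilde\Theta(1/N+m^{-3/2})$ |
| Theorems 4.1 and 4.2 | Optimal | Optimal, fixed $q\ge2$, $r\ge3$ | $\Theta(1/N+r^{-1}n^{-3/2})$ |

## C. Proof of Theorem 4.1

The proof uses three lemmas, proved in Appendix D. The first says that a statistic of few samples cannot align closely with $e^{\mathrm i\theta/2}$.

**Lemma C.1.** *If $\Psi$ is a complex function of $M\ge1$ independent samples, not depending on $\theta$, then*
$$\int\mathbb E_\theta\big[\mathrm{Im}(e^{-\mathrm i\theta/2}\Psi)^2\big]\ge\frac cM\int\mathbb E_\theta|\Psi|^2.$$

The second says that randomness in the selected minimum costs accuracy.

**Lemma C.2.** *On a $(q,r)$-placement, $\int\mathrm{Var}_\theta(Y)\le Cq^2rn\,\mathcal E$.*

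The third limits how quickly the selection can change.

**Lemma C.3.** *If each worker stores at most $q$ chunks, then for every $\theta$,*
$$\Big|\mathbb E_\theta\Big[a\sum_i\xi_i\Big]\Big|\le C_q\big(\sqrt n+\sqrt{N\varepsilon(\theta)}\big).$$

**Final step.** Lemma C.1 with $\Psi=Y$, together with (2), gives $\mathcal E\ge\frac cN(\frac{3\pi}2-4\mathcal E)$. Hence, on every placement,
$$\mathcal E\ge c/N.\tag{4}$$

By (2) and Lemma C.3, $|\mu'|\le C_q(\sqrt n+\sqrt{N\varepsilon})$. By (3) and Cauchy–Schwarz, either $|I|=2\pi$ or
$$\tfrac12\le C_q\big(|I|\sqrt n+\sqrt{N|I|\mathcal E}\big).$$
In both cases $|I|\ge c_q\min\{n^{-1/2},1/(N\mathcal E)\}$. On the other hand,
$$\frac{|I|}2\overset{①}{\le}4\mathcal E+\int\mathrm{Var}_\theta(Y)\overset{②}{\le}C_q\,rn\,\mathcal E.$$
Here ① holds because $\mathrm{Var}_\theta(Y)\ge\mathbb E_\theta a^2-\mu^2\ge\frac12-4\varepsilon$ on $I$, and ② is Lemma C.2.

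Combining the two bounds on $|I|$ gives
$$\mathcal E\ge c_q\min\Big\{\frac1{rn^{3/2}},\frac1{\sqrt{rnN}}\Big\}.$$
Since $p\le n$, we have $rnN\le r^2n^3$, so the minimum is the first term. Together with (4) and (1), this proves the theorem. ∎

## D. Proof of the Lemmas in Appendix C

### D.1. Proof of Lemma C.1

Give $\theta$ the uniform prior and condition on the samples. Write $\Psi=|\Psi|e^{\mathrm i\varphi/2}$. The left integrand is then $|\Psi|^2\sin^2((\theta-\varphi)/2)$.

The posterior density is proportional to $e^{K\cos(\theta-\hat\theta)}$ for some $\hat\theta$ and some $0\le K\le M$. Since
$$\int_{-\pi}^\pi e^{K(\cos u-1)}du\ge\int_{|u|\le M^{-1/2}}e^{-Mu^2/2}du\ge M^{-1/2},$$
this density is at most $\sqrt M$. So, with posterior probability at least $1/2$, the circular distance from $\theta$ to $\varphi$ is at least $1/(4\sqrt M)$. On that event $\sin^2((\theta-\varphi)/2)\ge c/M$. Averaging over the samples proves the lemma. ∎

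### D.2. Proof of Lemma C.2

Let $\Psi_i=Y(\mathcal D^{(i)})-Y(\mathcal D)$. The outputs of workers that do not store chunk $i$ cancel in this difference. Hence $\Psi_i$ depends on at most $M=(qr+1)n$ samples.

Fix $\theta$, and let $b=\sum_{S\subseteq[p]}b_S$ be the Hoeffding decomposition of $b$ over the chunks. The component $b_S$ is the expectation over $\mathcal D'$ of a mixed difference of $b$ in all the chunks of $S$. This difference vanishes identically unless $S$ is contained in some $S_j$. Therefore
$$\frac12\sum_i\mathbb E_\theta\big[\mathrm{Im}(e^{-\mathrm i\theta/2}\Psi_i)^2\big]=\sum_S|S|\,\mathbb E_\theta b_S^2\le q\,\mathbb E_\theta b^2\le q\,\varepsilon(\theta).$$
The Efron–Stein inequality and Lemma C.1 now give
$$\int\mathrm{Var}_\theta(Y)\le\frac12\sum_i\int\mathbb E_\theta|\Psi_i|^2\le CMq\,\mathcal E.\qquad∎$$

### D.3. Proof of Lemma C.3

We use two known results about the uniform measure on $\{0,1\}^p$.

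- *(Kindler & Safra, 2002, in the form of Dinur et al., 2017, Theorem 4.1.)* If $g:\{0,1\}^p\to\mathbb R$ has degree at most $q$, there is $g^*:\{0,1\}^p\to\{\pm1\}$ of degree at most $q$ with $\mathbb E(g-g^*)^2\le C_q\,\mathbb E(|g|-1)^2$.
- *(Nisan & Szegedy, 1994.)* Such a $g^*$ depends on at most $J=q2^{q-1}$ coordinates.

Fix $\theta$ and put $K=J+1$. Let $\psi_i=a(\mathcal D^{(i)})-a(\mathcal D)$, and let $\xi_i'$ be the score of $\mathcal D_i'$. Then $\mathbb E[a\xi_i]=\mathbb E[\psi_i\xi_i']$, so it suffices to bound $\mathbb E\sum_i|\psi_i\xi_i'|$.

*Step 1: the vector $\psi$ is nearly sparse.* Let $\Gamma$ be a vector nearest to $\psi$ among those in $\{0,\pm2\}^p$ with at most $J$ nonzero entries. We claim that
$$\mathbb E\|\psi-\Gamma\|^2\le C_q\varepsilon.\tag{5}$$

For $s\in\{0,1\}^p$, let $\mathcal D^s$ take chunk $i$ from $\mathcal D'$ if $s_i=1$, and from $\mathcal D$ otherwise. Given $\mathcal D$ and $\mathcal D'$, the function $g(s)=a(\mathcal D^s)$ has degree at most $q$. Take $g^*$ as above, and write $\Delta g(s)=(g(s\oplus e_i)-g(s))_{i\le p}$.

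The vector $\Delta g^*(s)$ lies in $\{0,\pm2\}^p$ and has at most $J$ nonzero entries. Since $g-g^*$ has degree at most $q$,
$$\mathbb E_s\|\Delta g(s)-\Delta g^*(s)\|^2\le4q\,\mathbb E_s(g-g^*)^2\le C_q\,\mathbb E_s(|g|-1)^2.$$
For each fixed $s$, the pair $(g(s),\Delta g(s))$ has the same law as $(a,\psi)$. Taking expectations over the data proves (5).

*Step 2: the large entries can be located from $\mathcal D$ alone.* Let $\Lambda=\{i:|\psi_i|\ge1\}$. If $|\Lambda|\ge K$, then $\|\psi-\Gamma\|\ge1$. Thus $\Pr(|\Lambda|\ge K)\le C_q\varepsilon$.

Given $\mathcal D$, the events $\{i\in\Lambda\}$ are independent. Call their conditional probabilities $\pi_i$. Let $H$ contain the $K$ indices with the largest $\pi_i$, or all indices if $p\le K$. Put $\Pi=\sum_{i\notin H}\pi_i$.

Sort the indices by decreasing $\pi_i$ and deal them cyclically into $K$ groups. The $jK$-th probability is at least the average of the next $K$, counting missing ones as zero. So the last group, and hence every group, has total at least $\Pi/K$. Requiring one element of $\Lambda$ in each group gives
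$$\Pr(|\Lambda|\ge K\mid\mathcal D)\ge(1-e^{-\Pi/K})^K\ge\Big(\frac{\min\{\Pi,1\}}{2K}\Big)^K.$$
Also $\Pr(\Lambda\not\subseteq H\mid\mathcal D)\le\min\{\Pi,1\}$. By Jensen's inequality,
$$\Pr(\Lambda\not\subseteq H)\le C_q\varepsilon^{1/K}.\tag{6}$$

*Step 3: summing up.* If $\Gamma_i=0$ or $i\notin\Lambda$, then $|\psi_i|\le|\psi_i-\Gamma_i|$. At most $J$ indices remain, and they satisfy $|\psi_i|\le|\psi_i-\Gamma_i|+2$. Hence
$$\sum_i|\psi_i\xi_i'|\le\|\psi-\Gamma\|\,\|\xi'\|+2\sum_{i\in H}|\xi_i'|+2J\max_i|\xi_i'|\,\mathbf 1\{\Lambda\not\subseteq H\}.$$

By (5), the first term has expectation at most $C_q\sqrt{N\varepsilon}$. The second has expectation at most $2K\sqrt n$, because $H$ is independent of $\mathcal D'$.

For the third term, Hoeffding's inequality gives $\mathbb E|\xi_i'|^{2K}\le C_qn^K$, so $\mathbb E\max_i|\xi_i'|^2\le C_q\,np^{1/K}$. By Cauchy–Schwarz and (6), the expectation of this term is at most
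$$C_q\sqrt n\,(p\varepsilon)^{1/(2K)}\le C_q\sqrt n\,(1+\sqrt{p\varepsilon}).$$
Adding the three bounds proves the lemma. ∎

## E. Proof of Theorem 4.2

Let $\mathcal V$ be the set of local minimizers of $F$ of norm at most $R+5$, and put $\delta=\ell^{-1/2}$. The following lemmas hold under Assumptions 1 and 2, and are proved in Appendix F.

**Lemma E.1.** *The points of $\mathcal V$ are more than $3\rho$ apart, so $|\mathcal V|\le C$. A set $B$ of $\ell$ samples is "good" with probability at least $1-Ce^{-c\ell}$, and good sets have two properties.*

1. *For $\mathbf v\in\mathcal V$, the loss $F_B$ has exactly one local minimizer $\hat{\mathbf v}(B)$ within $3\rho$ of $\mathbf v$, and $\|\hat{\mathbf v}(B)-\mathbf v\|\le\rho/2$.*
2. *Every local minimizer of $F_B$ of norm at most $R+4$ has this form.*

*Put $\zeta_{\mathbf v}(B)=\hat{\mathbf v}(B)-\mathbf v$ if $B$ is good, and $\zeta_{\mathbf v}(B)=0$ otherwise. Then $\mathbb E\|\zeta_{\mathbf v}\|^4\le C\delta^4$ and $\|\mathbb E\zeta_{\mathbf v}\|\le C\delta^2$.*

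Let $W_i\in\mathbb R^{\mathcal V}$ be the weights that step 2 of Algorithm 1 assigns to the scores $\|\mathbf v+\zeta_{\mathbf v}(A_i)-U\|^2$, for $\mathbf v\in\mathcal V$.

**Lemma E.2.** *Every non-root block $i$ satisfies $\mathbb E\|W_{\mathrm{pa}(i)}-W_i\|^2\le C\delta/\min\{h_i,\sqrt\ell\}$.*

**Lemma E.3.** *Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(\bar{\mathbf x})\|^2\le C\Big(\frac1{k\ell}+\frac1{\ell^2}+\frac1{\ell^{3/2}}\sum_{i\ne\mathrm{root}}\frac{\phi_i^2}{\min\{h_i,\sqrt\ell\}}\Big).$$

**Final step.** Use the $k=p$ chunks as blocks. Build the tree recursively, dividing the proper descendants of each vertex as evenly as possible among at most $r-1$ subtrees. Worker $i$ stores chunk $i$ and its parent, if it has one. This is a $(2,r)$-placement.

A child has at most a fraction $1/(r-1)$ as many proper descendants as its parent, so $\phi_i\le(r-1)^{-h_i}$. At each depth the $\phi_i$ sum to at most one. Therefore
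$$\sum_{i\ne\mathrm{root}}\phi_i^2\le\sum_{h\ge1}(r-1)^{-h}=\frac1{r-2}\le\frac3r.$$
Since $\ell\ge n/3$ and $n^{-2}\le1/N$, Lemma E.3 proves the theorem. ∎

## F. Proof of the Lemmas in Appendix E

### F.1. Proof of Lemma E.1

We first record a fact about a $C^2$ function $Q$. Let $H$ be symmetric with $\|H^{-1}\|\le1/\alpha$. Suppose that $\|\nabla^2Q-H\|\le\alpha/2$ on the ball of radius $3\rho$ about $\mathbf x$, and that $\|\nabla Q(\mathbf x)\|\le\alpha\rho/4$.

Then $\mathbf x'\mapsto\mathbf x'-H^{-1}\nabla Q(\mathbf x')$ is a $\frac12$-contraction of this ball into itself. So $Q$ has exactly one critical point in the ball, at distance at most $2\|\nabla Q(\mathbf x)\|/\alpha\le\rho/2$ from $\mathbf x$. Its Hessian there is nonsingular and has the signature of $H$.

Applying this fact to $F$ at a critical point proves the separation, because $3L\rho\le\alpha/4$.

Call $B$ good if, on the ball of radius $R+6$ about the origin,
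$$\|\nabla F_B-\nabla F\|\le\alpha\rho/4\qquad\text{and}\qquad\|\nabla^2F_B-\nabla^2F\|\le\alpha/4.$$
Both differences are $2L$-Lipschitz. Hoeffding's inequality on a net of constant size therefore gives the stated probability.

For property 1, apply the fact to $F_B$ at any critical point $\mathbf v$ of $F$ with $\|\mathbf v\|\le R+5$, taking $H=\nabla^2F(\mathbf v)$. For property 2, apply it to $F$ at the given local minimizer of $F_B$. This yields a critical point of $F$ within $\rho/2$. By the previous application the two Hessians have the same signature, so that critical point lies in $\mathcal V$.

For good $B$ we have $\|\zeta_{\mathbf v}\|\le2\|\nabla F_B(\mathbf v)\|/\alpha$, which gives the fourth moment bound. Taylor's theorem gives
$$\big\|\zeta_{\mathbf v}+\nabla^2F(\mathbf v)^{-1}\nabla F_B(\mathbf v)\big\|\le C\big(\|\nabla F_B(\mathbf v)\|^2+\|\nabla^2F_B(\mathbf v)-\nabla^2F(\mathbf v)\|^2\big).$$
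The right side has expectation $O(\delta^2)$. The vector $\nabla F_B(\mathbf v)$ has mean zero and norm at most $\sigma$, so its expectation over the good event is $O(e^{-c\ell})$. This proves the bias bound. ∎

### F.2. Proof of Lemma E.2

Write $\lambda=\lambda_{\mathrm{pa}(i)}$ and $\lambda'=\lambda_i$, so that $\lambda\le\lambda'\le\lambda+\delta$. We may assume $|\mathcal V|\ge2$. Let $g$ be the gap between the two smallest true scores $\|\mathbf v-U\|^2$. The difference of two true scores is affine in $U$, with slope at least $6\rho$. Hence $\Pr(g\le t)\le Ct$ for all $t>0$.

The scores defining $W_i$ and $W_{\mathrm{pa}(i)}$ differ from the true scores by at most
$$e=C\max_{\mathbf v}\big(\|\zeta_{\mathbf v}(A_i)\|+\|\zeta_{\mathbf v}(A_{\mathrm{pa}(i)})\|\big).$$
This variable is independent of $U$, and $\mathbb Ee^4\le C\delta^4$.

If $g>\lambda'+2e$, both weight vectors are the indicator of the best true score. So, given the data, they differ with probability at most $C(\lambda+\delta+e)$. When $\lambda<\delta$, this gives $\mathbb E\|W_{\mathrm{pa}(i)}-W_i\|^2\le C\delta$.

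When $\lambda\ge\delta$, the unnormalized weights differ by at most $C(e+\delta)/\lambda$, and both normalizers are at least one. Therefore
$$\mathbb E\|W_{\mathrm{pa}(i)}-W_i\|^2\le\frac C{\lambda^2}\,\mathbb E\big[(\lambda+\delta+e)(e+\delta)^2\big]\le\frac{C\delta^2}\lambda.$$

In both cases the bound is $C\delta^2/(\lambda+\delta)$. The lemma follows because $\lambda+\delta\ge\delta\min\{h_i,\sqrt\ell\}$. ∎

### F.3. Proof of Lemma E.3

Suppose first that all the sets $A_i$ and $B_i$ are good. The smallest score on each list is at most $(R+2)^2$. Any $\hat{\mathbf v}(A_i)$ omitted from the list has score above $(R+3)^2$, so it would have received zero weight. Thus the algorithm uses exactly the weights $W_i$. Lemma E.1 also shows that step 3 maps both $\hat{\mathbf v}(A_i)$ and $\hat{\mathbf v}(A_{\mathrm{pa}(i)})$ to $\hat{\mathbf v}(B_i)$.

For each non-root block, define
$$\mathbf c_i=\frac{W_{\mathrm{pa}(i)}}{k-1}+\phi_i(W_{\mathrm{pa}(i)}-W_i).$$
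For any vertex $j$, the numbers $\phi_i+1/(k-1)$ over its children $i$ sum to $\phi_j$. Moreover $\phi_{\mathrm{root}}=1$. The sum of the $\mathbf c_i$ therefore telescopes:
$$\sum_i\mathbf c_i=W_{\mathrm{root}}.\tag{7}$$

The vector $W_{\mathrm{root}}$ is the indicator of some $\mathbf v_0\in\mathcal V$. Hence, when all sets are good,
$$\bar{\mathbf x}=\mathbf v_0+\Xi,\qquad\Xi=\sum_i\sum_{\mathbf v\in\mathcal V}c_{i,\mathbf v}\,\zeta_{\mathbf v}(B_i).$$

The variable $\Xi$ is defined whether or not the sets are good, and we bound its unconditional second moment. Given $U$ and all the $A_i$, the coefficients are fixed and the $B_i$ are i.i.d. By (7), the conditional mean of $\Xi$ is the bias of $\zeta_{\mathbf v_0}$, which has norm at most $C\delta^2$. The conditional variance is at most $C\delta^2\sum_i\|\mathbf c_i\|^2$. Thus
$$\mathbb E\|\Xi\|^2\le C\delta^4+C\delta^2\Big(\frac1{k-1}+\sum_i\phi_i^2\,\mathbb E\|W_{\mathrm{pa}(i)}-W_i\|^2\Big).$$
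When all sets are good, $\|\nabla F(\bar{\mathbf x})\|\le L\|\Xi\|$. Lemma E.2 then gives the claimed bound for this event.

Some set fails to be good with probability at most $Cke^{-c\ell}$, and $\|\bar{\mathbf x}\|\le Ck$ always. Since $k\le n_0\le3\ell$, this event contributes at most $Ck^3e^{-c\ell}\le C\delta^4$. ∎

## G. Proof of Corollary 4.3

*Lower bound.* The term $1/N$ follows from (4). If $p<2q$, then $1/N\ge m^{-3/2}/2$ and we are done.

Otherwise, divide the cycle into $p'=\lfloor p/q\rfloor$ arcs, each with between $q$ and $2q$ chunks. Pad each arc with unused samples to size $2m$. Every $S_j$ lies in two consecutive arcs.

Merge the workers whose sets start in the same arc, and let each merged worker output $p'/p$ times the sum of their outputs. This produces the same $\bar{\mathbf x}$ from a $(2,2)$-placement of $p'$ chunks of size $2m$. Since $2\le p'\le2m$, Theorem 4.1 gives the lower bound $cm^{-3/2}$.

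*Upper bound.* Form $k_0=\lfloor p/\lfloor q/2\rfloor\rfloor\ge2$ blocks of $\lfloor q/2\rfloor$ consecutive chunks each. Every two consecutive blocks are stored together by a distinct worker. We have $\ell=\Theta(m)$ and $k_0\ell=\Theta(N)$.

Run Algorithm 1 on the path through the first $k=\min\{k_0,\lfloor\sqrt\ell\rfloor+1\}$ blocks, rooted at one end. Then $1/(k\ell)\le C/N+\ell^{-3/2}$. The sum in Lemma E.3 is at most $\sum_{h<k}1/h\le C\log m$, which proves the bound. ∎

## H. Proof of Theorem 4.4

Let $m=qn$, and let $t_j$ be the first coordinate of $\mathbf x_j/p$. Each function $\chi_j(\theta)=\mathbb E_\theta e^{2\mathrm it_j}$ is $2\pi$-periodic. Since the workers hold independent data,
$$\Phi(\theta):=\mathbb E_\theta e^{2\mathrm i(\bar t-\theta)}=e^{-2\mathrm i\theta}\prod_j\chi_j(\theta).$$
Put $\eta=1-\mathrm{Re}\,\Phi=2\,\mathbb E_\theta\sin^2(\bar t-\theta)$. By (1), it suffices to show that $\int\eta\ge c/m$.

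Suppose first that $\eta>1/2$ somewhere. Differentiation gives $|\Phi'|\le2+\sqrt N$. Hence $\int\eta\ge c/\sqrt N\ge c/m$.

Otherwise $\mathrm{Re}\,\Phi\ge1/2$ everywhere, so $\Phi$ has winding number zero about the origin. The winding numbers of the $\chi_j$ then sum to two, and some $\chi_j$ has a nonzero winding number. Since $|\chi_j|\ge|\Phi|\ge1/2$, this curve has length at least $\pi$.

The derivative $\chi_j'$ is the covariance of $e^{2\mathrm it_j}$ with the score of at most $m$ samples. Therefore
$$|\chi_j'|^2\le m(1-|\chi_j|^2)\le m(1-|\Phi|^2)\le2m\eta.$$
By Cauchy–Schwarz, $\pi^2\le(\int|\chi_j'|)^2\le4\pi m\int\eta$. ∎

## I. Proof of Theorem 4.5

Define $a_j$ and $\varepsilon_j$ from $\mathbf x_j$ as $a$ and $\varepsilon$ were defined from $\bar{\mathbf x}$. Put $\bar\varepsilon=\varepsilon+\frac1p\sum_j\varepsilon_j$, which we may assume is finite. By (1), it suffices to bound $\int\bar\varepsilon$ from below.

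Each nonconstant Hoeffding component of $a=\frac1p\sum_ja_j$ receives contributions from at most $\gamma p$ workers. Applying Cauchy–Schwarz to each component gives the variance drop inequality of Madiman & Barron (2007):
$$\mathbb E_\theta a^2-\mu^2\le\frac\gamma p\sum_j\mathrm{Var}_\theta(a_j)\le\gamma\Big(\frac1p\sum_j\mathbb E_\theta a_j^2-\mu^2\Big).$$

We also have $|\mathbb E_\theta a^2-1|\le2\sqrt\varepsilon+\varepsilon$, and likewise for each $a_j$. Rearranging gives
$$(1-\gamma)(1-\mu^2)\le4\sqrt{\bar\varepsilon}+\bar\varepsilon.$$
So $\bar\varepsilon\ge c(1-\gamma)^2$ on $I$. This proves the theorem if $|I|=2\pi$.

Otherwise, we use that each $a_j$ depends on at most $m$ samples. By (2), on $I$,
$$|\mu'|\le\frac1p\sum_j\sqrt{m\,\mathbb E_\theta a_j^2}+\tfrac12\sqrt\varepsilon\le2\sqrt m\,(1+\sqrt{\bar\varepsilon})\le\frac{C\sqrt m\,\bar\varepsilon}{(1-\gamma)^2}.$$
Integrating over $I$ and using (3) gives $\int\bar\varepsilon\ge c(1-\gamma)^2/\sqrt m$. ∎
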